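# Eigenstate Entanglement Entropy in Ergodic Quadratic Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average eigenstate entanglement entropy of translationally invariant free fermions differs from the random matrix prediction. We prove that it is universal among open nearest-neighbor chains with bounded ergodic couplings and purely absolutely continuous spectrum. Almost surely, the entropy of each of the $2^L$ eigenstates depends, up to $o(L)$, only on the subsystem fraction and on which of the energy-ordered levels are occupied. For the delocalized Aubry-André model with a Diophantine frequency we reduce the error to $O(\ln^7L)$, which excludes the $\sqrt L$ correction suggested by numerical results. If only a fraction $\kappa$ of the levels is absolutely continuous, the volume-law coefficient is at least $\kappa$ times the universal one, and we characterize equality. At the Aubry-André critical point, where $\kappa=0$, we prove that the phase-averaged entropy still obeys a volume law for frequencies of bounded type. An example shows that universality can fail with two channels.

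---

*Introduction.* Typical eigenstates of quantum-chaotic lattice models are found to be as entangled, to leading order, as random states [1,2]. Eigenstates of translationally invariant free fermions are less entangled, by an amount that depends on the subsystem fraction $f$ [3]. This makes the eigenstate entanglement entropy a diagnostic of integrability [4].

Two reference curves are known for quadratic models. Łydżba, Rigol, and Vidmar [5] found a closed-form curve for random quadratic Hamiltonians, which was later derived for random Gaussian states [6]. Translationally invariant chains follow a slightly different curve [3,7]. At $f=1/2$, the two give $0.5573$ and (numerically) $0.5378$ times the maximal entropy [2].

The range of validity of the second curve has remained unclear. The numerical results of Ref. [5] suggest that the delocalized Aubry-André model may follow it, although with a large correction proportional to $\sqrt L$. Numerical studies of chains with mobility edges relate the volume law to the presence of extended single-particle states [8,9].

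We consider open chains
$$
\hat H=\sum_{j=1}^{L}w_j\hat f_j^\dagger\hat f_j-\sum_{j=1}^{L-1}t_j\big(\hat f_j^\dagger\hat f_{j+1}+\hat f_{j+1}^\dagger\hat f_j\big),\tag{1}
$$
where $t_j>0$ and the sequences $t_j$, $1/t_j$, and $w_j$ ($j\in\mathbb Z$) are bounded. We write $h$ for the single-particle operator on $\ell^2(\mathbb Z)$ and $h_L$ for its restriction to $\{1,\dots,L\}$. The levels of $h_L$ are $\varepsilon_1<\dots<\varepsilon_L$.

The many-body eigenstates are the Slater determinants $|m\rangle$, where $m\subset\{1,\dots,L\}$ lists the occupied levels. Subsystem A consists of the first $L_{\rm A}$ sites, and $S_m$ is its entanglement entropy. A bar denotes the average over all $m$.

Let $b(x)=-x\ln x-(1-x)\ln(1-x)$. For a matrix $0\le X\le1$, let $\mathcal S_X(m)={\rm Tr}\,b(X_m)$, where $X_m$ is the principal submatrix on $m$. Our main result is
$$
S_m\simeq\mathcal S_f(m)\equiv\mathcal S_{K^f}(m),\qquad K^f_{qq'}=\frac{\sin\pi f(q-q')}{\pi(q-q')},\tag{2}
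$$
with $f=L_{\rm A}/L$ and $K^f_{qq}=f$. The right-hand side contains no parameter of the Hamiltonian. Its average is, to leading order, the translationally invariant curve.

We prove Eq. (2) almost surely, with an error $o(L)$ uniform in $m$, for ergodic chains with purely absolutely continuous (ac) spectrum (Theorem 1). The same theorem gives a lower bound when only part of the spectrum is ac. For the delocalized Aubry-André model with a Diophantine frequency, the error is polylogarithmic (Theorem 2 and its corollary). This settles the question raised in Ref. [5]. At the critical point, for frequencies of bounded type, we prove a volume law on average over the phase (Theorem 3).

Theorem 1 builds on the bulk universality theorem of Avila, Last, and Simon [10], which concerns finitely many neighboring levels. Theorem 2 requires control of almost macroscopic groups of levels, and has a separate proof.

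*Derivation of Eq. (2).* Let $p_j(z)$ solve $hp=zp$ with $p_0=0$ and $p_1=1$. The levels are the zeros of $p_{L+1}$. In the energy eigenbasis, the projector onto A is
$$
P_{qq'}=\frac{\mathcal K_{L_{\rm A}}(\varepsilon_q,\varepsilon_{q'})}{\sqrt{\mathcal K_L(\varepsilon_q,\varepsilon_q)\,\mathcal K_L(\varepsilon_{q'},\varepsilon_{q'})}},\qquad
\mathcal K_j(x,y)=\sum_{i=1}^jp_i(x)p_i(y).\tag{3}
$$
The correlation matrix of $|m\rangle$ on A has the same nonzero eigenvalues as $P_m$. Hence $S_m=\mathcal S_P(m)$ [11]. This exchange of sites and levels is known from Refs. [12,13].

Below, $C$ and $c$ denote positive constants independent of $L$. The trace norm is $\|\cdot\|_1$ and the Hilbert-Schmidt norm is $\|\cdot\|_2$.

**Lemma 1.** Let $0\le X,X'\le1$ be $N\times N$ matrices.

(a) For every partition of the indices into sets $I$,
$$0\le\sum_I\mathcal S_X(m\cap I)-\mathcal S_X(m)\le\sum_I\mathcal S_X(I).$$

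(b) $|\mathcal S_X(m)-\mathcal S_{X'}(m)|\le1+\|X-X'\|_1\ln N$.

(c) $\mathcal S_f(I)\le C\ln^2(2|I|)$ for every interval $I\subset\mathbb Z$, uniformly in $f$.

(d) $\ln2\sum_qX_{qq}(1-X_{qq})\le\overline{\mathcal S_X(m)}\le\sum_qb(X_{qq})$.

*Proof.* (a) We have $-x\ln x=\int_0^\infty[\ln(1+x/t)-x\ln(1+1/t)]\,dt$. Logarithms of principal minors of a positive definite matrix are submodular (the Hadamard-Fischer inequality), so $\mathcal S_X$ is submodular. The difference in (a) therefore cannot decrease when an index is added to $m$. Compare with the empty set and the full set.

(b) Concavity gives $|b(x)-b(y)|\le b(|x-y|)$ and $b(x)\le x\ln N+1/N$. The ordered eigenvalues of $X_m$ and $X'_m$ differ in total by at most $\|X-X'\|_1$.

(c) With $N=|I|$, we have $b(x)\le2x(1-x)\ln N+1/N$. Since $K^f$ is a projector,
$${\rm Tr}\,[K^f_I-(K^f_I)^2]=\sum_{q\in I,\,q'\notin I}(K^f_{qq'})^2\le C\ln(2N).$$

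(d) The upper bound follows from (a). For the lower bound, use $b(x)\ge4x(1-x)\ln2$ and
$$\overline{{\rm Tr}(X_m-X_m^2)}=\tfrac12{\rm Tr}X-\tfrac14{\rm Tr}X^2-\tfrac14\sum_qX_{qq}^2\ge\tfrac14\sum_qX_{qq}(1-X_{qq}).\qquad\square$$

Let $a_N$ be the average of $\mathcal S_f(m)$ over $m\subset\{1,\dots,N\}$. By (a), $a_N$ is subadditive, so $s(f)=\lim a_N/N$ exists. Applying (a) and (c) to many consecutive intervals of length $N$ gives
$$
0\le a_N-Ns(f)\le C\ln^2(2N).\tag{4}
$$
By (d), $s(f)\ge f(1-f)\ln2$.

For a stationary ergodic sequence $(t_j,w_j)$, let $\nu$ be the density of states measure and $\rho$ the density of its ac part. Let $\Sigma_{\rm ac}$ be the almost sure essential support of the ac spectrum. We define
$$\kappa=\int_{\Sigma_{\rm ac}}\rho(E)\,dE .$$
If the spectrum is almost surely purely ac, then $\kappa=1$.

**Theorem 1.** Let $(t_j,w_j)$ be stationary and ergodic. Almost surely, the following holds whenever $L_{\rm A}/L\to f\in(0,1)$.

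(i) If $\kappa=1$, then $\max_m|S_m-\mathcal S_f(m)|=o(L)$, and $\bar S/L\to s(f)$.

(ii) In general, $\liminf\bar S/L\ge\kappa s(f)$. Moreover, $\bar S/L\to\kappa s(f)$ if and only if, for some $\epsilon_L\to0$, at least $(1-\kappa-\epsilon_L)L$ levels satisfy $\min(P_{qq},1-P_{qq})\le\epsilon_L$.

The condition in (ii) says that the remaining levels lie on one side of the cut. Under that condition, a mobility edge rescales the universal curve by $\kappa$ without changing its shape.

*Proof.* We use Theorem 5 and Corollary 1.5 of Ref. [10]. Almost surely, for almost every $E\in\Sigma_{\rm ac}$, there is $\gamma(E)>0$ such that
$$
\frac{\gamma(E)}{j}\,\mathcal K_j\Big(E+\frac xj,E+\frac yj\Big)\to\frac{\sin\pi\rho(E)(x-y)}{\pi(x-y)}\qquad(j\to\infty),
$$
locally uniformly in $x,y$. Furthermore, let $q(E)$ be the first level at or above $E$. Then $L(\varepsilon_{q+1}-\varepsilon_q)\to1/\rho(E)$ whenever $q-q(E)$ is fixed.

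Fix $M$. Call a level $q$ good if the block $I=\{q,\dots,q+M-1\}$ satisfies $\|P_I-K^f_I\|_1\le1$. By Eq. (3) and the two limits above, $q(E)$ is good for all large $L$. Fatou's lemma gives
$$
\liminf\frac{\#\{\text{good levels}\}}{L}\ge\liminf\int_{\Sigma_{\rm ac}}\frac{\mathbb 1[q(E)\text{ good}]\,dE}{L(\varepsilon_{q(E)}-\varepsilon_{q(E)-1})}\ge\kappa .
$$
The lower bound $\kappa$ persists if $M$ tends to infinity slowly enough with $L$.

Going from left to right, choose disjoint blocks that start at good levels and cover all good levels. Discard blocks until their union $X$ has $\kappa L+o(L)$ elements, and let $Y$ be the complement of $X$. By Lemma 1(b,c), each block has $\mathcal S_P(I)\le C\ln^2M$. Since $P$ is a projector,
$$\mathcal S_P(Y)=\mathcal S_P(X)\le\sum_I\mathcal S_P(I)=o(L).$$
Lemma 1(a,b) now gives, uniformly in $m$,
$$
S_m=\sum_I\mathcal S_f(m\cap I)+\mathcal S_P(m\cap Y)+o(L).\tag{5}
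$$

If $\kappa=1$, then $|Y|=o(L)$. Apply Lemma 1(a) to $K^f$, with the partition into the blocks and the single levels of $Y$. Together with Eq. (4), this proves (i).

In general, Eqs. (4) and (5) give
$$\bar S=\kappa s(f)L+\overline{\mathcal S_P(m\cap Y)}+o(L).$$
The middle term is nonnegative. By Lemma 1(d), it is $o(L)$ exactly when all but $o(L)$ levels of $Y$ have $\min(P_{qq},1-P_{qq})\to0$. The levels of $X$ cannot supply an extensive number of such levels, because $\sum_{q\in X}|P_{qq}-f|=o(L)$. This proves (ii). $\square$

For plane waves on a ring, ordered by quasimomentum, $P_{qq'}$ equals $\sin[\pi f(q-q')]/\{L\sin[\pi(q-q')/L]\}$ up to diagonal phases. The same block argument applies. Thus $s(f)$ is the translationally invariant coefficient of Refs. [3,7].

*Delocalized Aubry-André model.* This model has $t_j=1$ and $w_j=W\cos(2\pi\sigma j+\phi)$, with $\sigma$ irrational. For $|W|<2$, its spectrum is purely ac for almost every $\phi$ [14], so Theorem 1(i) applies. We now bound the corrections.

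For nonreal $z$, let $u^\pm$ be the solutions of $hu=zu$ that are square summable at $\pm\infty$. Set $x_j^\pm(z)=t_ju^\pm_{j+1}/u^\pm_j$. The chain is *reflectionless* on its spectrum $\Sigma$ if $x_j^+(E+i0)=x_j^-(E-i0)$ for all $j$ and almost every $E\in\Sigma$.

**Theorem 2.** Let $h$ be reflectionless on $\Sigma$. Suppose that, for each large $L$, there is a set $\Sigma_L\supset\Sigma$ with two properties:

- It is a union of $g_L$ disjoint closed intervals, each of length at least $1/L$.
- The measure $|\Sigma_L\setminus\Sigma|$ decays faster than every power of $L$.

Then, for all large $L$, all $1\le L_{\rm A}<L$, and all $m$,
$$
|S_m-\mathcal S_f(m)|\le Cg_L^2\ln^4L,\qquad f=L_{\rm A}/L.\tag{6}
$$

The proof is in the Supplemental Material. It continues the Weyl functions through the small gaps and shows that $P$ is within $O(1)$ of the sine kernel, in trace norm, on large energy windows. No ergodicity is assumed. For periodic chains, including the uniform one, $\Sigma_L=\Sigma$ and the error is $O(\ln^4L)$.

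**Corollary.** Let $|W|<2$, and let $\sigma$ be Diophantine, that is, ${\rm dist}(k\sigma,\mathbb Z)\ge c|k|^{-C}$ for all $k\ne0$. Uniformly in $\phi$ and $L_{\rm A}$,
$$
\max_m\big|S_m^{\rm AA}-S_m^{W=0}\big|=O(\ln^7L),\qquad\bar S_{\rm AA}=s(f)L+O(\ln^7L).\tag{7}
$$

*Proof.* Assume $W\neq0$. The Lyapunov exponent vanishes on $\Sigma$ [15]. By Kotani theory [16], $h$ is therefore reflectionless on $\Sigma$ for almost every $\phi$. This property survives pointwise limits of the coefficients [17], so it holds for every $\phi$.

The gaps of $\Sigma$ carry distinct labels $k\ne0$, and in gap $k$ the integrated density of states equals $k\sigma$ modulo 1. We use two known facts:

- Gap $k$ has length at most $Ce^{-c|k|}$ (Theorem 1.5 of Ref. [18]).
- The integrated density of states is $1/2$-Hölder continuous (Theorem 1.2 of Ref. [19]).

Let $\Sigma_L$ be the convex hull of $\Sigma$ with the gaps $|k|\le\ln^{3/2}L$ removed. Then $g_L=O(\ln^{3/2}L)$, and $|\Sigma_L\setminus\Sigma|\le Ce^{-c\ln^{3/2}L}$. By the Diophantine condition, the integrated density of states grows by at least $(\ln L)^{-C}$ across each interval of $\Sigma_L$. Each interval thus has length at least $c(\ln L)^{-2C}\ge1/L$.

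Apply Theorem 2 to this chain and to the uniform chain, and use Eq. (4). The constants in the proof of Theorem 2 depend only on the bounds on the coefficients and on the sets $\Sigma$ and $\Sigma_L$, and hence not on $\phi$. $\square$

The leading terms compared in Ref. [5] are therefore equal. The apparent $\sqrt L$ correction cannot persist at large $L$ for any fixed $|W|<2$. We have not optimized the exponent 7.

*Critical Aubry-André model.* At $W=2$ the spectrum has zero Lebesgue measure [20], so $\kappa=0$. Nevertheless, a volume law survives. We write $\langle\cdot\rangle$ for the uniform average over $\phi$.

**Theorem 3.** Let $W=2$, and let $\sigma$ be of bounded type, that is, ${\rm dist}(k\sigma,\mathbb Z)\ge c/|k|$ for all $k\ne0$. The golden mean is an example. There are $c_\sigma>0$ and $R_\sigma$ such that
$$
\langle\bar S\rangle\ge c_\sigma R\qquad\text{whenever }R\equiv\min(L_{\rm A},L-L_{\rm A})\ge R_\sigma.\tag{8}
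$$

*Proof.* We construct a unitary function of $h$ that moves particles over distances of order $R$ but is insensitive to the ends of the chain.

*Step 1: self-duality.* Write $h=U+U^\dagger+V+V^\dagger$, where $(Uu)_j=e^{i(2\pi\sigma j+\phi)}u_j$ and $(Vu)_j=-u_{j+1}$. The monomials $U^\alpha V^\beta$ are orthonormal for the trace ${\rm tr}\,X=\langle X_{00}\rangle$. For continuous $F$, expand
$$F(h)=\sum_{\alpha,\beta}c_{\alpha\beta}(F)\,U^\alpha V^\beta .$$
The substitution $U\to V$, $V\to U^\dagger$ preserves the commutation relation, the trace, and $h$. Hence $|c_{\alpha\beta}|=|c_{-\beta,\alpha}|$. Also, $\langle|F(h)_{j,j+\beta}|^2\rangle=\sum_\alpha|c_{\alpha\beta}|^2$.

*Step 2: few functions have short range.* Let $X=\sum_{|\alpha|,|\beta|\le\ell}\xi_{\alpha\beta}U^\alpha V^\beta$. Each diagonal of $X$ samples a trigonometric polynomial of degree $\ell$ at the points $\sigma j$. For $\ell$ consecutive values of $j$, these points are $c/\ell$-separated modulo 1.

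By the large sieve inequality [21], any $\ell$ consecutive rows of $X$ have squared Hilbert-Schmidt norm at most $(2\ell+1+\ell/c)\|\xi\|^2$. Since $X$ has bandwidth $\ell$, it follows that $\|X\|^2\le C_0\ell\|\xi\|^2$, with $C_0\ge1$ depending only on $\sigma$. Therefore
$$|{\rm tr}\,X^\dagger F(h)|\le\sqrt{C_0\ell}\,\|\xi\|\int|F|\,d\nu .$$
By duality, $c_{\alpha\beta}(F)=\int Fk_{\alpha\beta}\,d\nu$, where $\sum_{|\alpha|,|\beta|\le\ell}|k_{\alpha\beta}|^2\le C_0\ell$ holds $\nu$-almost everywhere.

The map $F\mapsto(c_{\alpha\beta})_{|\alpha|,|\beta|\le\ell}$ on $L^2(\nu)$ thus has squared Hilbert-Schmidt norm at most $C_0\ell$. Let $e_1,\dots,e_d\in L^2(\nu)$ be its leading singular vectors. Every unit vector $F$ orthogonal to them satisfies
$$
\sum_{|\alpha|,|\beta|\le\ell}|c_{\alpha\beta}(F)|^2\le C_0\ell/d.\tag{9}
$$

*Step 3: a rational function with long range.* We adapt a topological argument of Fisher and Micchelli [22]. For a nonzero complex polynomial $Q$ of degree at most $d$, let $Q^*(z)=\overline{Q(\bar z)}$. The function $F=Q/Q^*$ has modulus 1 on the real axis.

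The density of states $\nu$ has no atoms. By dominated convergence, the $d$ numbers $\int\bar e_iF\,d\nu$ are continuous in $Q$. Under $Q\to\lambda Q$ they are multiplied by $\lambda/\bar\lambda$. They therefore define a section of the sum of $d$ copies of a line bundle of degree $\pm2$ over $\mathbb{CP}^d$. The Euler number $(\pm2)^d$ is nonzero, so the section vanishes at some $Q$.

Fix this $Q$, and cancel its real zeros, which leaves $F$ unchanged. Take $\ell=\lfloor d/(2C_0)\rfloor$. By Eq. (9), at least half of the weight $\sum|c_{\alpha\beta}|^2=1$ lies outside the square $|\alpha|,|\beta|\le\ell$. By Step 1, the four half-planes $\pm\alpha>\ell$ and $\pm\beta>\ell$ carry equal weights. Hence, for every $j$,
$$
\Big\langle\sum_{i>j+\ell}|F(h)_{ij}|^2\Big\rangle\ge\frac18.\tag{10}
$$

*Step 4: the ends of the chain.* Let $k=\deg Q\le d$. For an interval $\Lambda$ of more than $2k$ sites, let $\Lambda^\circ$ be obtained by deleting $k$ sites at each end. Define
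$$\mathcal V_\Lambda=\{\psi\in\mathbb C^\Lambda:\ Q(h)\psi=0\text{ on }\Lambda^\circ\}.$$
Its orthogonal complement in $\mathbb C^\Lambda$ is $Q^*(h)\mathbb C^{\Lambda^\circ}$, so $\dim\mathcal V_\Lambda=2k$.

Polynomials of degree at most $k$ in $h$ and in its restriction $h_\Lambda$ agree on $\mathbb C^{\Lambda^\circ}$. Thus $F(h)$ and $F(h_\Lambda)$ agree on the complement of $\mathcal V_\Lambda$. Both are unitary, so for the site vector $\delta_j$ with $j\in\Lambda$,
$$
\|[F(h)-F(h_\Lambda)]\delta_j\|^2\le4\pi_\Lambda(j),\qquad\pi_\Lambda(j)=\max_{0\ne\psi\in\mathcal V_\Lambda}\frac{|\psi_j|^2}{\|\psi\|^2}.
$$
The numbers $\pi_\Lambda(j)$ are the diagonal entries of the projector onto $\mathcal V_\Lambda$, so they sum to $2k$. Restricting $\psi$ shows that $\pi_\Lambda(j)\le\pi_{\Lambda'}(j)$ for $j\in\Lambda'\subset\Lambda$.

Set $R'=\lfloor R/2\rfloor$ and $d=\lfloor R'/256\rfloor$, and let $L_{\rm A}-\ell<j\le L_{\rm A}$. All $R'$ intervals of length $R'$ that contain $j$ lie inside the chain. Averaging over them and using stationarity gives $\langle\pi_{[1,L]}(j)\rangle\le2d/R'$. Therefore
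$$\big\langle\|[F(h)-F(h_L)]\delta_j\|^2\big\rangle\le\tfrac1{32}.$$
Equation (10) and the triangle inequality give $\langle\sum_{i>L_{\rm A}}|F(h_L)_{ij}|^2\rangle\ge1/32$.

Summing over the $\ell$ values of $j$, we obtain $\langle\|[P,F(h_L)]\|_2^2\rangle\ge\ell/32$. On the other hand, evaluating in the energy eigenbasis and using Lemma 1(d),
$$
\|[P,F(h_L)]\|_2^2\le4\sum_{q\ne q'}P_{qq'}^2=4\sum_qP_{qq}(1-P_{qq})\le\frac{4\bar S}{\ln2}.
$$
Since $\ell\ge cR$ for large $R$, Eq. (8) follows. $\square$

Thus $\kappa=0$ does not imply a vanishing volume law, and the condition in Theorem 1(ii) is a real restriction.

*Chains with two channels.* The nearest-neighbor assumption is also needed. Fold a uniform open chain of $L=3N$ sites into $N$ cells, with cell $i$ holding the sites $N+1-i$, $N+2i-1$, and $N+2i$. This gives a periodic system with two legs, joined by a single bond in the first cell. Let A consist of the first $\lfloor fN\rfloor$ cells.

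Without that bond, the legs are independent uniform chains and the coefficient is $s(f)$. With it, A is an interior interval of the unfolded chain. The proof of Theorem 1(i) then applies with the kernel $K^{(1+2f)/3}-K^{(1-f)/3}$, and gives a coefficient $\tilde s(f)$.

Each of the two kernels is the Fourier transform of the indicator of a set $\Omega\subset\mathbb R/\mathbb Z$. For $s$, it is one arc of length $f$. For $\tilde s$ and small $f$, it consists of two arcs of length $f/2$ near $\pm1/6$. By the block argument, both coefficients can be computed from circulant projectors $P$ with these symbols.

Let $\mathcal J=P\mathcal NP$, where $\mathcal N$ is diagonal with independent random signs. As in Refs. [3,5],
$$
\bar S={\rm Tr}P\,\ln2-\sum_{k\ge1}\frac{\overline{{\rm Tr}\,\mathcal J^{2k}}}{2k(2k-1)}.
$$
Pairing the signs gives
$$\overline{{\rm Tr}\,\mathcal J^2}/L\to f^2,\qquad\overline{{\rm Tr}\,\mathcal J^4}/L\to2f^3-2f^4+\int(\mathbb 1_\Omega*\mathbb 1_\Omega)^2 .$$
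For $k\ge3$, the matrix Khintchine inequality [23] gives $\overline{{\rm Tr}\,\mathcal J^{2k}}\le\overline{{\rm Tr}\,\mathcal J^6}\le15f^4L+o(L)$. For small $f$, the integral is $2f^3/3$ for one arc and $f^3/2$ for two. Hence
$$
\tilde s(f)-s(f)=f^3/72+O(f^4).\tag{11}
$$
With two channels, one boundary bond can change the volume-law coefficient.

*Summary.* We proved that the translationally invariant curve describes, almost surely, every open ergodic nearest-neighbor chain with bounded couplings and purely ac spectrum. The agreement holds eigenstate by eigenstate. In the delocalized Aubry-André model with a Diophantine frequency, it holds up to polylogarithmic terms. At the critical point, for frequencies of bounded type, the phase-averaged entropy obeys a volume law although there is no ac spectrum. We have not determined the critical coefficient, nor verified the localization condition of Theorem 1(ii) for a specific model with a mobility edge.

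---

## Supplemental Material: Proof of Theorem 2

Write $n=L_{\rm A}$, $g=g_L$, and $f'=n/(L+1)$. A quantity is *negligible* if it is $O(L^{-k})$ for every $k$, uniformly in all sites, energies, and discs under consideration. The symbol $\approx$ means equality up to a negligible error. Choose a negligible $\eta>0$ with $|\Sigma_L\setminus\Sigma|\le\eta^2$. For a function $F$, let $F^*(z)=\overline{F(\bar z)}$.

A pair $(E_0,r)$ is *admissible* if $r\ge L^{-13}$ and $[E_0-8r,E_0+8r]\subset\Sigma_L$. We write $D_R$ for the disc of radius $R$ about $E_0$.

We use standard facts about Jacobi operators from Ref. [24]. Gluing the two Weyl functions and factoring the ratio of the Weyl solutions are ideas from the theory of reflectionless operators [25].

### S1. Bloch waves in a disc

In terms of the half-line restrictions of $h$,
$$x_j^+=t_j^2(h_{>j}-z)^{-1}_{j+1,j+1},\qquad1/x_j^-=(h_{\le j}-z)^{-1}_{jj}.$$
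For bounded nonreal $z$, these formulas give
$$
|{\rm Im}\,z|/C\le|{\rm Im}\,x_j^\pm|\le|x_j^\pm|\le C/|{\rm Im}\,z|.\tag{S1}
$$
Define the glued function to be $x_j^+$ in the upper half-plane and $x_j^-$ in the lower one. It has positive imaginary part in both, and it satisfies
$$
x_j=w_j-z-t_{j-1}^2/x_{j-1}.\tag{S2}
$$

Fix an admissible pair. Let $\mu=x_j(E_0+ir)$ and $\zeta=(x_j-\mu)/(x_j-\bar\mu)$, so that $|\zeta|<1$. The jump of $\zeta$ across the real axis vanishes almost everywhere on $\Sigma$. Let $\tilde\zeta$ be the Cauchy integral of $\zeta$ over $\partial D_{8r}$. Cauchy's formula on the two half-discs gives
$$|\zeta-\tilde\zeta|\le\frac{\eta^2}{\pi|{\rm Im}\,z|}.$$

The function $\tilde\zeta$ is analytic in $D_{8r}$, and $|\tilde\zeta'|\le C/r$ on $D_{7r}$. Hence $|\tilde\zeta|$ exceeds 1 on $D_{7r}$ by at most a negligible amount, and $\tilde\zeta(E_0+ir)\approx0$. The Schwarz-Pick lemma gives $|\tilde\zeta|\le0.9$ on $D_{6r}$ for large $L$.

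Set $M_j=(\mu-\bar\mu\tilde\zeta)/(1-\tilde\zeta)$. It is analytic on $D_{6r}$, where
$$
|M_j-{\rm Re}\,\mu|\le C\,{\rm Im}\,\mu,\qquad{\rm Im}\,M_j\ge{\rm Im}\,\mu/C.\tag{S3}
$$
Moreover, $M_j\approx x_j$ for $|{\rm Im}\,z|\ge\eta$. On $D_{5r}$ we have $|M_j'/M_j|\le C/r$. So $M_j$ satisfies Eq. (S2) up to a negligible error there, including on the real axis.

Define the analytic functions
$$
Y_j=\frac{M_j-M_j^*}{2i},\qquad\theta_j=\frac1{2i}\sum_{k=0}^{j-1}(\ln M_k-\ln M_k^*),\qquad\theta=\theta_{L+1},
$$
with principal logarithms. They are real on the real axis, and ${\rm Re}\,Y_j\ge{\rm Im}\,\mu/C$.

Now let $E\in D_{5r}$ be real, let $j\le L+1$, and put $u_j=\prod_{k=0}^{j-1}M_k/t_k$. The imaginary part of Eq. (S2) shows that $Y_j|u_j|^2$ is conserved up to a negligible relative error. Hence
$$u_j\approx\sqrt{Y_0/Y_j}\,e^{i\theta_j}.$$
Both $u$ and $\bar u$ solve $hu=Eu$ up to negligible errors.

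Let $B_j$ be the matrix with columns $(u_{j+1},u_j)$ and $(\bar u_{j+1},\bar u_j)$. Then $\|B_j\|\le C/r$ and $|\det B_j|\ge r/C$. Each one-step transfer matrix, multiplied by $B_j^{-1}$ on the left and $B_{j-1}$ on the right, is $\approx1$. Taking the product, the transfer matrix from 0 to $j$ satisfies $T_j\approx B_jB_0^{-1}$. Consequently,
$$
\|T_j(E)\|\le Cr^{-3},\qquad p_j\approx\frac{t_0\sin\theta_j}{\sqrt{Y_0Y_j}},\qquad t_jp_{j+1}\approx\frac{t_0\,{\rm Im}(M_je^{i\theta_j})}{\sqrt{Y_0Y_j}}.\tag{S4}
$$
In the last two relations, both sides have second derivatives bounded by a power of $L$. For the polynomials, this is Markov's inequality. By interpolation, the errors also have negligible first derivatives.

By Sturm's theorem, the number $N(E)$ of levels below $E$ is the number of sign changes in $p_1,\dots,p_{L+1}$. The increments $\theta_{j+1}-\theta_j$ lie in $[r^2/C,\pi-r^2/C]$. The signs of $p_j$ and $\sin\theta_j$ can differ only if $\sin\theta_j$ is negligible. In that case the two neighboring terms have the correct, and opposite, signs. Therefore
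$$
|N(E)-\theta(E)/\pi|\le C.\tag{S5}
$$

### S2. Linear growth of the phase

Let $\delta=L^{-3}$ and
$$\mathcal R=\{z:\ {\rm dist}({\rm Re}\,z,\Sigma_L)\le\delta,\ |{\rm Im}\,z|\le\delta\}.$$
This is a union of at most $g$ rectangles.

Remove $8\delta$ from both ends of an interval of $\Sigma_L$. On the remainder, which has length at least $1/(2L)$, Eq. (S4) with $r=\delta$ gives $\|T_j\|\le CL^9$. A polynomial of degree $L+1$ that is bounded on an interval of length $l$ grows by at most a factor $\exp(CL\sqrt{y/l})$ at distance $y\le l$ (the Bernstein-Walsh inequality). Since $\det T_j=t_0/t_j$, we obtain
$$
\|T_j(z)^{\pm1}\|\le CL^9\qquad(z\in\mathcal R,\ j\le L+1).\tag{S6}
$$

With $G=(h-z)^{-1}$, define
$$
\Theta_j=\prod_{k=0}^{j-1}\frac{x_k^+}{x_k^-}=\frac{u_j^+u_0^-}{u_0^+u_j^-}=\frac{G_{0j}^2}{G_{00}G_{jj}}.
$$
The last form gives $|\Theta_j|\le C|{\rm Im}\,z|^{-4}$ for bounded $z$. The middle form, with Eqs. (S1) and (S6), gives
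$$
\big|\ln|\Theta_j|\big|\le C\ln(L/|{\rm Im}\,z|)\qquad(z\in\mathcal R).\tag{S7}
$$

Near any point outside $\Sigma$, the solutions $u^\pm$ can be chosen analytic with nonzero Wronskian. Since $G_{jj}$ is $u_j^+u_j^-$ divided by the Wronskian, the order of a zero or pole of $\Theta_j$ is at most the order of the zero of $G_{00}G_{jj}$ there. Each $G_{jj}$ has only simple real zeros, at most one in each gap and none outside the convex hull of $\Sigma$. At infinity, $\Theta_j$ is asymptotic to a nonzero multiple of $z^{-2j}$.

It follows that
$$\Phi=\ln|\Theta_n|-f'\ln|\Theta_{L+1}|$$
is harmonic outside $\mathcal R$, including at infinity, apart from at most $3g$ real logarithmic singularities. Their coefficients are at most 4 in absolute value.

Let $Z$ consist of these points and the at most $2g$ real points of $\partial\mathcal R$. Fix $E_*\in\Sigma_L$ and set
$$
\Psi(z)=C\ln L+C\sum_{y\in Z}\ln\frac{CL^3|z-E_*|}{|z-y|}.
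$$
For large $C$, this function is superharmonic outside $\mathcal R$, bounded at infinity, and each summand is nonnegative. On the horizontal sides of $\mathcal R$ we have $|{\rm Im}\,z|=\delta$. On the vertical sides, $|{\rm Im}\,z|=|z-y|$ for some $y\in Z$.

By Eq. (S7), $|\Phi|\le\Psi$ on the nonreal part of $\partial\mathcal R$. Also, $|\Phi|-\Psi\to-\infty$ at the points of $Z$. The maximum principle gives $|\Phi|\le\Psi$ outside $\mathcal R$. Together with Eq. (S7), this yields $|\Phi|\le Cg\ln L$ for bounded $z$ with $|{\rm Im}\,z|\ge L^{-14}$.

Return to an admissible pair. In $D_{5r}$ we have ${\rm Im}\,\theta_j\approx-\frac12\ln|\Theta_j|$ for ${\rm Im}\,z\ge L^{-14}$. For $|{\rm Im}\,z|\le L^{-14}$, the bound $|\theta_j'|\le CL/r$ gives $|{\rm Im}\,\theta_j|\le C$. Set $\chi=\theta_n-f'\theta$ and $\Gamma=Cg\ln L$. Using reflection symmetry, we have shown that
$$
|{\rm Im}\,\chi|\le\Gamma\ \text{ on }D_{5r},\qquad{\rm Im}\,\theta\ge-\Gamma\ \text{ on the upper half of }D_{5r}.
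$$

Expand $\theta=\sum_kc_k(z-E_0)^k$, and write $\omega=c_1=\theta'(E_0)$. For $k\geq1$,
$$c_k(4r)^k=\frac2\pi\int_0^\pi{\rm Im}\,\theta(E_0+4re^{i\varphi})\sin k\varphi\,d\varphi .$$
Use $|{\rm Im}\,\theta|\le{\rm Im}\,\theta+2\Gamma$ and $|\sin k\varphi|\le k\sin\varphi$, as in the classical estimate for typically real functions. This gives $|c_k|(4r)^k\le k(4r\omega+8\Gamma/\pi)$. Hence, on $D_r$,
$$
\omega\ge-C\Gamma/r,\qquad|\theta''|\le\frac Cr\Big(|\omega|+\frac\Gamma r\Big),\qquad|\chi'|\le C\Gamma/r.\tag{S8}
$$
The last bound is the gradient estimate for the harmonic function ${\rm Im}\,\chi$.

### S3. One energy window

Let $\tau=cr/\Gamma$, with $c$ a sufficiently small constant. Let $I$ be the set of levels in the window $[E_0-\tau,E_0+\tau]$. We claim that
$$
\text{either}\quad|I|\le C\quad\text{or}\quad\|P_I-K_I^{f'}\|_1\le C.\tag{S9}
$$

If $|\omega|\tau\le1$, Eq. (S8) shows that $\theta$ varies by $O(1)$ over the window. Then $|I|\le C$ by Eq. (S5).

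Otherwise, Eq. (S8) gives $\omega>1/\tau$ and $|\theta'-\omega|\le\omega/2$ on $D_{3\tau}$. By Eq. (S4), the levels are the zeros of $\sin\theta$ plus a function that is negligible together with its derivative. Thus, for some integer $q_0$,
$$
\theta(\varepsilon_q)\approx\pi(q-q_0)\quad(q\in I),\qquad|I|\le C\omega\tau.\tag{S10}
$$

We use the following fact. If $k(x,y)$ is analytic and bounded by $B$ on $D_{2\tau}\times D_{2\tau}$, then
$$
\big\|\big(k(\varepsilon_q,\varepsilon_{q'})\big)_{q,q'\in I}\big\|_1\le4B|I|.\tag{S11}
$$
Indeed, the Taylor term of order $(i,j)$ is a rank-one matrix with trace norm at most $2^{-i-j}B|I|$. Multiplying by diagonal phases, or taking entrywise real or imaginary parts, does not increase the trace norm.

The Christoffel-Darboux formula reads
$$(x-y)\mathcal K_j(x,y)=t_j[p_j(x)p_{j+1}(y)-p_{j+1}(x)p_j(y)].$$
Put $\hat{\mathcal K}_j=t_0^{-2}\sqrt{Y_0(x)Y_0(y)}\,\mathcal K_j$. Inserting Eq. (S4) gives, for real $x,y$,
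$$
\hat{\mathcal K}_j(x,y)\approx\frac{{\rm Im}\big[e^{i\theta_j(x)-i\theta_j(y)}\mathsf A\big]+{\rm Re}\big[e^{i\theta_j(x)+i\theta_j(y)}\mathsf B\big]}{x-y},\tag{S12}
$$
where
$$
\mathsf A=\frac{M_j(x)-M_j^*(y)}{2i\sqrt{Y_j(x)}\sqrt{Y_j(y)}},\qquad\mathsf B=\frac{M_j(x)-M_j(y)}{2\sqrt{Y_j(x)}\sqrt{Y_j(y)}}.
$$
This holds uniformly up to $x=y$, because the errors in Eq. (S4) have negligible derivatives.

By Eq. (S3), $\mathsf A-1$ and $\mathsf B$ are analytic and bounded by $C$ on $D_{5r}\times D_{5r}$. They vanish at $x=y$. Their quotients by $x-y$ are therefore bounded by $C/r$ on $D_r\times D_r$. In particular, $\hat{\mathcal K}_{L+1}(x,x)=\theta'(x)+O(1/r)$.

In Eq. (3), we may replace $\mathcal K_n$ by $\hat{\mathcal K}_n$ and $\mathcal K_L$ by $\hat{\mathcal K}_{L+1}$. The factors of $Y_0$ cancel, and $p_{L+1}$ vanishes at the levels. We now make three further replacements in $P_I$, each of which costs $O(1)$ in trace norm.

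1. Replace $\hat{\mathcal K}_{L+1}(x,x)$ by $\theta'(x)$. This multiplies $P_I$ on both sides by a diagonal matrix $1+O(1/\omega r)$. The cost is at most $C|I|/(\omega r)\le C$.

2. Replace $\mathsf A$ by 1 and $\mathsf B$ by 0 in $\hat{\mathcal K}_n$. By Eq. (S11), the cost is again at most $C|I|/(\omega r)\le C$.

3. Replace the resulting kernel by $\sin\{f'[\theta(x)-\theta(y)]\}/[\theta(x)-\theta(y)]$. The difference is ${\rm Im}[e^{if'\theta(x)-if'\theta(y)}k(x,y)]$, with
$$
k(x,y)=\frac1{x-y}\left[\frac{e^{i\chi(x)-i\chi(y)}}{\sqrt{\theta'(x)}\sqrt{\theta'(y)}}-\frac{x-y}{\theta(x)-\theta(y)}\right].
$$
By Eq. (S8), the bracket is analytic and bounded by $C/\omega$ on $D_{3\tau}\times D_{3\tau}$. It vanishes at $x=y$, so $|k|\le C/(\omega\tau)$ on $D_{2\tau}\times D_{2\tau}$. By Eq. (S11), the cost is at most $C|I|/(\omega\tau)\le C$.

By Eq. (S10), the final matrix is $\approx K_I^{f'}$. This proves Eq. (S9).

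### S4. Sum over windows

Cutting the two bonds at the ends of the chain changes $h$ by an operator of rank four. Each component of $\mathbb R\setminus\Sigma_L$ therefore contains at most four levels.

Next, take two levels $\varepsilon\ne\varepsilon'$ in the same interval of $\Sigma_L$. The vectors $(p_j(\varepsilon))_{j\le L}$ and $(p_j(\varepsilon'))_{j\le L}$ are orthogonal and have norm at least 1. Equation (S6) and Cauchy's estimate give $|p_j'|\le CL^{12}$ on $\Sigma_L$. Hence $|\varepsilon-\varepsilon'|\ge L^{-13}$ for large $L$. Altogether, only $O(g)$ levels lie outside $\Sigma_L$ or within $8L^{-13}$ of its endpoints.

Every other point of $\Sigma_L$, at distance $y$ from the nearest endpoint, is the center of an admissible pair with $r=y/8$. Its window has half-width $cy/(8\Gamma)$. Covering one dyadic range of $y$ at a time, we need $O(g\Gamma\ln L)=O(g^2\ln^2L)$ windows.

By Eq. (S9), we can thus partition $\{1,\dots,L\}$ into $O(g^2\ln^2L)$ intervals $I$ with $\|P_I-K_I^{f'}\|_1\le C$. Here we shrink overlapping windows, which preserves the bound, and we treat all leftover levels as intervals of length one.

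By Lemma 1(b,c), each $I$ has $\mathcal S_P(I),\mathcal S_{f'}(I)\le C\ln^2L$ and
$$|\mathcal S_P(m\cap I)-\mathcal S_{f'}(m\cap I)|\le C\ln L .$$
Applying Lemma 1(a) to both $P$ and $K^{f'}$ gives $|S_m-\mathcal S_{f'}(m)|\le Cg^2\ln^4L$.

Finally, $K^f-K^{f'}$ is positive semidefinite, and its trace on $\{1,\dots,L\}$ is $L(f-f')\le1$. Lemma 1(b) lets us replace $f'$ by $f$, which proves Eq. (6). $\square$
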